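# When Do MEX Layers Collapse? A Depth Hierarchy for SimNets at Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

SimNets are built around MEX, a log-mean-exp operator with a parameter $\xi$. Consecutive MEX layers with equal parameters collapse into one. We determine all other collapses, for any sequence of positive parameters optionally followed by average pooling. Three results are obtained. (i) A simple combinatorial rule decides whether one sequence of MEX layers can simulate another. If the rule holds, polynomial size gives any accuracy. If it fails, every size leaves an error of order $\log n$ on $n$ inputs. (ii) For every $L$, some classification task is solved with a large margin by $L+1$ MEX layers, while $L$ layers with parameters in a fixed positive range suffer constant softmax loss. This holds at every width and with arbitrary local similarity functions. (iii) The same rule decides when one mixed-norm space embeds in another, and gives the isomorphic classification of reflexive mixed-norm Lebesgue spaces with any number of exponents.

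## 1 Introduction

Cohen and Shashua [1] proposed SimNets in order to obtain more expressive networks without adding units. Their MEX operator takes over the roles of activation and pooling. They noted that two MEX layers sharing a parameter amount to a single layer, and that letting the parameters differ improved accuracy. They left open which structure and size a SimNet requires. We answer this for the MEX layers, which are the main source of depth in the architecture.

Two lines of earlier work bear on the question. The first is the study of depth efficiency. It shows that shallow networks may need exponential width to match deep ones, both for arithmetic circuits derived from SimNets ([2]) and for ReLU networks ([3, 4], and [5] for adjacent depths). In these results the shallow networks are universal, so enough width always suffices. Separations at unlimited width are known under a norm budget ([6, 7]), or when exact representation is demanded ([8]).

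The second line comes from Banach space theory, since exponentiation turns MEX layers into nested $\ell_p$ norms. Stable laws embed $\ell_q$ in $L_p$ for $p\le q\le2$ ([9]). Raynaud [10] found the $\ell_r$ subspaces of $L_p(L_q)$, and embeddings of nested norms into $L_1$ were studied in [11, 12, 13]. Ansorena and Bello [14] classified the spaces $L_q(L_p)$ up to isomorphism. These results concern host spaces with one or two exponents. For longer sequences, Qiu [15] showed that the unconditional martingale difference (UMD) constant grows exponentially with the number of alternations. This distinguishes sufficiently different depths, but does not give an embedding criterion.

In this paper we give a criterion for sequences of any length. A stretch of layers along which the parameter falls collapses to its first and last layers, whereas a rise in the parameter can never be removed. There is no intermediate case in which exponential width makes up for a missing layer. The resulting hierarchy needs no bound on weights or offsets, and it survives approximation.

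We begin with the criterion, and then turn to SimNets with a learned similarity layer, to signed parameters, and to mixed-norm spaces. The longer proofs are in the appendices.

## 2 MEX stacks

A MEX unit with parameter $\xi$ and offsets $\beta_j\in\mathbb R$ maps values $f_1,\dots,f_t$ to
$$\frac1\xi\log\Big(\frac1t\sum_{j=1}^t e^{\xi(f_j+\beta_j)}\Big).$$
For $\xi=0$ it returns the mean of the $f_j+\beta_j$.

Let $\tau=(\tau_1,\dots,\tau_L)$. A **$\tau$-stack** is a layered network of MEX units with one output, in which layer $l$ has parameter $\tau_l$. Layers are counted from the input. Each unit may read any list of values from the previous layer, with repetitions. Widths and offsets are unrestricted.

Three elementary facts will be used freely:

- A unit with one input can act as the identity.
- Adjacent layers with equal parameters merge. This is the collapsing property of [1].
- Every stack is 1-Lipschitz in the maximum norm.

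A **schedule** is a nonempty sequence of positive numbers, optionally followed by a single $0$. The final $0$ is global average pooling. A schedule without it is *positive*. Juxtaposition denotes concatenation of sequences.

Cut a schedule $\sigma$ at every strict rise. The pieces are non-increasing, and we call them **runs**. Suppose there are $S$ runs, and that run $s$ starts at the *peak* $b_s$ and ends at the *valley* $a_s$. The **zigzag** of $\sigma$ is
$$z(\sigma)=(b_1,a_1,\dots,b_S,a_S),\qquad b_1\ge a_1<b_2\ge a_2<\cdots$$

**Definition 1.** We write $\sigma\preceq\tau$ if there are indices $i_1\le j_1\le i_2\le\dots\le i_S\le j_S$ such that $\tau_{i_s}\ge b_s$ and $\tau_{j_s}\le a_s$ for all $s$.

In words, $\tau$ must reach as high as each peak and as low as each valley of $\sigma$, in the same order. Since $a_s<b_{s+1}$, the schedule $\tau$ rises somewhere between $j_s$ and $i_{s+1}$. It therefore has at least as many runs as $\sigma$.

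## 3 Which layers collapse

Our main result is that Definition 1 exactly describes what MEX layers can simulate (proof in app. A and B).

**Theorem 1.** *For any schedules $\sigma,\tau$ there are $C,\delta>0$ such that the following holds.*

1. *Suppose $\sigma\preceq\tau$, and let $n\ge2$ and $R\ge1\ge\epsilon>0$. Every $\sigma$-stack on $n$ inputs is within $\epsilon$, on $[-R,R]^n$, of a $\tau$-stack with at most $(nR/\epsilon)^C$ units.*
2. *Suppose $\sigma\not\preceq\tau$. For all large $n$ there is a $\sigma$-stack on $n$ inputs from which every $\tau$-stack, of any size, differs by at least $\delta\log n$ at some point of $[-C\log n,C\log n]^n$.*

The error in part 2 is a constant fraction of the input range, so its order cannot be improved on this domain. Some examples illustrate the rule:

- The schedules $(3,2,1)$ and $(3,1)$ are equivalent. More generally, $(\xi,0)$ simulates every non-increasing schedule that starts at or below $\xi$. This is the schedule of the best performing network in [1].
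- The schedule $(3,1)$ simulates a single layer with parameter $2$, but $(1,3)$ does not.
- The schedule $(1,2,3)$ has three runs, so even $(100,\,0.01,\,100,\,0.01)$ cannot simulate it.
- Taking $\sigma=\tau$ shows that at fixed depth, width beyond a polynomial adds nothing.

Part 1 combines two classical tools, stable laws ([9, 10]) and importance sampling ([16, 17]). The main work is in part 2. As in the lower bounds for monotone threshold circuits of [18], the hard function is a tree that is peeled from the top. Suppose its top level has parameter $c$, and the last layers of the approximating stack all have parameters strictly on one side of $c$. We show that all these layers can be replaced by a single layer with parameter just below $c$, at the price of one level of the tree. Repeating this step traces out the zigzag inside $\tau$.

## 4 SimNets with a learned similarity layer

Theorem 1 compares stacks that receive the same input. A SimNet also learns its similarity layer, and may learn a separate parameter for each MEX unit. We now allow both.

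A **local SimNet of depth $L$** starts with any finite collection of real features, each an arbitrary function of one input patch. This includes linear and weighted $l_p$ similarities, with or without sharing, as well as constants. The features feed $L$ MEX layers that end in two outputs $F_+$ and $F_-$. The *margin* on an example is the output of its label minus the other output.

**Theorem 2.** *Let $L\ge1$, $0<c_1<\dots<c_{L+1}$ and $0<\rho\le Q<\infty$. There are $\delta,\eta>0$ such that, for infinitely many $n$, some distribution on labeled inputs with $n+1$ scalar patches has both of the following properties.*

1. *A local SimNet with a single template and schedule $(c_1,\dots,c_{L+1})$ has margin at least $\delta\log n$ on every example.*
2. *Every local SimNet of depth $L$ whose units have parameters in $[\rho,Q]$ has margin at most $n^{-\delta}$ with probability at least $\eta$.*

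The proof is in app. C. The deeper network has softmax loss at most $n^{-\delta}$, while for large $n$ every shallower one has loss at least $\eta/2$. The theorem also covers overlapping patches of bounded size, because the relevant pixels can be spaced so that no patch contains two of them.

For $L\ge2$, neither $0$ nor $+\infty$ can be added to the parameter range. The schedule $(0,1)$ gives the shallow arithmetic circuit of [2], which is universal. As for $+\infty$, the function $e^{c_1F_+}$ of the deeper network is monotone, homogeneous and convex in the variables $e^{c_1x_i}$. It is thus a supremum of non-negative linear forms, and the schedule $(c_1,+\infty)$ approximates it. The hierarchy is a consequence of soft pooling.

## 5 Other SimNet settings: signed parameters

When zero or negative parameters are allowed in any layer, we do not have a classification. A strict hierarchy for stacks still holds, although without the large error of Theorem 1. The case $[a,b]=[0,1]$ below includes the log-space arithmetic circuits of [2].

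**Theorem 3.** *Let $a<b$ be real and $L\ge1$. Some stack with $L+1$ layers and parameters in $\{a,b\}$ is not a uniform limit, on any neighborhood of the origin, of stacks with $L$ layers and parameters in $[a,b]$.*

*Proof.* Let $F$ be a $\tau$-stack and fix an input. Walk down from the output, choosing each child with probability equal to the partial derivative of the current unit with respect to that child. Let $F_{u_l}$ be the unit visited in layer $l$, and put $C_l=\mathbb E\,\nabla F_{u_l}\nabla F_{u_l}^\top$. Each $C_l$ has non-negative entries summing to one, and $C_0$ is diagonal.

The Hessian of a unit is the mean Hessian of its children plus $\xi$ times the covariance of their gradients. Hence $\nabla^2F=\sum_l\tau_l(C_{l-1}-C_l)$. Setting $\tau_{L+1}=0$, we obtain
$$\sum_{i\ne j}|\partial_i\partial_jF|\le V(\tau):=\sum_{l=1}^L|\tau_{l+1}-\tau_l|.$$
This is a family of linear differential inequalities, one for each choice of signs. Integrating against test functions shows that they pass to smooth uniform limits.

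Now take the complete $m$-ary tree with zero offsets, at the origin. The matrix $C_l$ puts mass $1-1/m$ on pairs of inputs whose lowest common ancestor is in layer $l$. These sets of pairs are disjoint, so the left side is at least $(1-2/m)V(\tau)$.

The maximum of $V$ over $[a,b]^L$ is $(L-1)(b-a)+\max(|a|,|b|)$, and an alternating sequence attains it. This maximum strictly increases with $L$, so a large $m$ gives the required stack. ∎

## 6 MEX stacks and mixed-norm spaces

For $\sigma\in[1,\infty)^k$, let $L_\sigma=L_{\sigma_k}(\cdots(L_{\sigma_1}))$ be the real mixed-norm space on $[0,1]^k$ ([19]), with $\sigma_1$ innermost. Let $\ell_\sigma^m$ be its discrete version on $[m]^k$. For linear embeddings, the freedom to use cancellations turns out to be worth exactly one extra innermost layer with parameter $2$ (proof in app. D).

**Theorem 4.** *Let $\sigma,\tau$ be nonempty finite sequences in $[1,\infty)$.*

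1. *If $\sigma\preceq(2,\tau)$, then every $\ell_\sigma^m$ embeds linearly in $L_\tau$ with distortion arbitrarily close to $1$. Otherwise there is $\delta>0$ such that, for large $m$, every linear embedding has distortion at least $m^\delta$.*
2. *Suppose all exponents exceed $1$. Then $L_\sigma$ and $L_\tau$ are isomorphic if and only if $(2,\sigma)$ and $(2,\tau)$ coincide after merging equal neighbors.*

For two exponents, part 2 is the reflexive case of the theorem in [14].

## 7 Discussion

The expressive power of a MEX stack with a given schedule is determined by its zigzag. Interior layers of a run can be traded for polynomial width, while the peaks and valleys cannot be traded for any width. This makes precise the suggestion in [1] that separate MEX parameters open new possibilities.

The results have limits. They are asymptotic, and we have not estimated $\delta$ or $\eta$. Theorem 2 concerns one local similarity layer followed by MEX layers. It does not cover further similarity layers placed between them, or classification with margins below $n^{-\delta}$. We leave open the classification for signed parameters and the optimal exponent in Theorem 4.

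## A Peeling tree functions

We exponentiate inputs and outputs, writing $y=e^x$ and $N=e^F$. A unit with $\xi>0$ becomes $N=(\sum_j(w_jN_j)^\xi)^{1/\xi}$. For positive $\tau$, let $\mathcal N(\tau)$ be the class of functions on $[0,\infty)^n$ obtained in this way, with weights $w_j\ge0$. For empty $\tau$, it consists of the non-negative multiples of a coordinate. Operations on vectors are entrywise, $\vee$ denotes maximum, and $N(A)$ means $N(1_A)$.

Every such $N$ is monotone and homogeneous. Suppose its parameters lie in $[\rho,Q]$. Then $z\mapsto N(z^{1/\rho})^\rho$ is a nested $\ell_p$ sum with all $p\ge1$, and so is convex. Likewise $z\mapsto N(z^{1/Q})^Q$ is concave. For a non-negative random vector $Y$, this gives
$$N\big((\mathbb E Y^\rho)^{1/\rho}\big)^\rho\le\mathbb E\,N(Y)^\rho,\tag{1}$$
$$N\big((\mathbb E Y^Q)^{1/Q}\big)^Q\ge\mathbb E\,N(Y)^Q.\tag{2}$$
By homogeneity, both hold with sums in place of expectations. In particular, $N(\bigvee_j y^j)^\rho\le\sum_jN(y^j)^\rho$.

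Let $\pi=(\pi_1,\dots,\pi_k)$ be positive, let $K=\sum_l1/\pi_l$, and let $m$ be a power of two. View $[m]^k$ as the leaves of a complete $m$-ary tree, with levels counted from the leaves. The **tree function** $T_\pi\in\mathcal N(\pi)$ takes the unweighted $\ell_{\pi_l}$ sum at each node of level $l$.

A nonempty set $A$ of leaves is **regular of type** $d=(d_1,\dots,d_k)$ if, in the subtree joining $A$ to the root, every node of level $l$ has exactly $d_l$ children. We require each $d_l$ to be a power of two. For such a set,
$$T_\pi(A)=\prod_l d_l^{1/\pi_l}.$$
There are $(1+\log_2m)^k$ types, and the automorphisms of the tree act transitively on the sets of each type.

Along a sequence $m\to\infty$, we write $f\lesssim f'$ for $f\le m^{o(1)}f'$, uniformly over the sets under discussion. We write $f\approx f'$ if both directions hold.

**Definition 2.** We write $\pi\triangleleft\tau$ if, along some sequence $m\to\infty$, there are $N\in\mathcal N(\tau)$ with $N(A)\approx T_\pi(A)$ for all regular $A$.

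**Lemma 1 (peeling).** *Suppose $\pi c\triangleleft\tau'\tau''$, where the entries of $\tau''$ are either all smaller than $c$ or all larger than $c$. The sequences $\pi$ and $\tau''$ may be empty. Then $\tau'$ is nonempty, and $\pi\triangleleft\tau'r$ for every $r<c$ sufficiently close to $c$.*

The two cases of the proof adapt, respectively, the use of order statistics in [12] and the truncation behind Rosenthal's inequality [20].

*Proof.* In Case 1 the entries of $\tau''$ are smaller than $c$, or $\tau''$ is empty. There we take any positive $r<c$ that is at least as large as these entries. In Case 2 the entries lie in $[p,Q]$ with $p>c$, and we take any $r\in(0,c)$. Let $\rho\in(0,r]$ be a lower bound on all parameters.

Write $M$ for the branching of the given tree. After rescaling, $T_{\pi c}\le N\le D\,T_{\pi c}$ on regular sets, with $D=M^{o(1)}$. Call the $M$ subtrees below the root *blocks*.

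The value of $N$ on the full set is $M^{1/c+o(1)}$ times its value on any block. If $\tau'$ were empty, this ratio would be at least $M^{1/r-o(1)}$ in Case 1, by (2), and at most $M^{1/p+o(1)}$ in Case 2, by (1). So $\tau'$ is nonempty. The remaining claim is trivial for empty $\pi$, and we assume $k\ge1$.

*Averaging.* Write $N=H\circ G$, where $H\in\mathcal N(\tau'')$ and $G=(G_u)_u$ is a vector of functions in $\mathcal N(\tau')$. Let $m\le M$ be the largest power of two with $m^K\le M^{1/r-1/c}$. Then $m=M^{\Omega(1)}$, so $\approx$ has the same meaning for $m$ and $M$.

Fix a copy of the tree $[m]^k$ in each block, and let $U$ be the union of these copies. A *placement* of a vector $y$ on $[m]^k$ applies a uniform tree automorphism to $y$, puts the result in the copy inside a uniform block, and puts zeros elsewhere. Define
$$\bar G_u(y)=\big(\mathbb E\,G_u(\text{placement of }y)^r\big)^{1/r}.$$
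Each $\bar G_u$ belongs to $\mathcal N(\tau'r)$ and is invariant under automorphisms. We claim that
$$H(\bar G(v))\approx1\quad\text{for } v=1_A/T_\pi(A),\ A\subseteq[m]^k\text{ regular}.\tag{3}$$

Fix $v$. Let $Z$ be the value of $G$ on a placement of $v$, and put $\bar Z=\bar G(v)=(\mathbb EZ^r)^{1/r}$. We always have $1\le H(Z)\le D$.

For a power of two $t\le M$, divide the blocks into $t$ equal groups. Place $v$ independently once within each group, and let $Z^1,\dots,Z^t$ be the corresponding values of $G$. The law of $Z$ is the average of the laws of the $Z^j$. The sum of the $t$ placed vectors is a multiple of the indicator of a regular set, and has tree value $t^{1/c}$. The value of $G$ on this sum lies between $\bigvee_jZ^j$ and $(\sum_j(Z^j)^\rho)^{1/\rho}$. Therefore
$$H\Big(\bigvee_jZ^j\Big)\le Dt^{1/c},\qquad H\Big(\big(\textstyle\sum_j(Z^j)^\rho\big)^{1/\rho}\Big)\ge t^{1/c}.\tag{4}$$

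*Proof of (3) in Case 1.* Inequality (2) with exponent $r$ gives $H(\bar Z)\ge1$.

For the upper bound, let $q_t$ be the vector whose entry $u$ is the largest $\lambda$ with $\Pr[Z_u\ge\lambda]\ge1/t$. The probabilities $\Pr[Z_u^j\ge q_{t,u}]$ sum to at least one. So at least one of these independent events occurs with probability at least $1-1/e>1/2$. Hence $q_t^\rho\le2\,\mathbb E\bigvee_j(Z^j)^\rho$, and (1) and (4) give
$$H(q_t)^\rho\le2D^\rho t^{\rho/c}.$$

The entries of $v$ are at most one, so $Z\le G(U)$. Integrating the quantile function of each entry over dyadic intervals gives
$$\bar Z^r\le\sum_{t=2,4,\dots,M}\frac{q_t^r}{t}+\frac{G(U)^r}{M}.$$
Also $H(G(U))\le Dm^KM^{1/c}\le DM^{1/r}$. Since $\rho\le r<c$, inequality (1) yields $H(\bar Z)^\rho\le(2\log_2M+1)D^\rho$.

*Proof of (3) in Case 2.* Inequality (1) with exponent $r$ gives $H(\bar Z)\le D$.

For the lower bound, let $B^j$ be the indicator vector of the entries where $Z^j>\lambda\bar Z$. By Markov's inequality, $\mathbb EB^j\le t\lambda^{-r}$ in each entry. We have, entrywise,
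$$\sum_j(Z^j)^\rho\le t(\lambda\bar Z)^\rho+\bigvee_j(Z^j)^\rho+\sum_{j\ne j'}(Z^jB^{j'})^\rho.$$
Indeed, the first term covers the indices with $B^j=0$. If exactly one index remains, the second term covers it. If several remain, the third term covers them.

By (1) with exponent $p$, we have $H(\bigvee_jZ^j)\le Dt^{1/p}$. For $j\ne j'$, conditioning on $Z^j$ and applying (2) gives $\mathbb E\,H(Z^jB^{j'})^Q\le t\lambda^{-r}D^Q$. Now combine (4), (1) and Jensen's inequality:
$$t^{\rho/c}\le t\lambda^\rho H(\bar Z)^\rho+D^\rho t^{\rho/p}+D^\rho t^2(t\lambda^{-r})^{\rho/Q}.$$
Choose the least power of two $t$ with $t^{\rho/c}\ge4D^\rho t^{\rho/p}$. Then choose $\lambda$ so that $t^2(t\lambda^{-r})^{\rho/Q}=1$. Both $t$ and $\lambda$ are $M^{o(1)}$, and the last two terms sum to at most $t^{\rho/c}/2$. Thus $H(\bar Z)\gtrsim1$, and (3) is proved.

*Removing $H$.* By invariance, $\bar G(v)$ depends only on the type $d$ of $A$. Denote it by $W^d$, and put $W=\bigvee_dW^d$. There are $m^{o(1)}$ types, so (1) and (3) give $H(W)\lesssim1\lesssim H(W^d)$.

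Since $H$ is monotone and homogeneous, each $d$ therefore has an entry $u(d)$ with $W^d_{u(d)}\gtrsim W_{u(d)}>0$. Set
$$N'=\Big(\sum_d\big(\bar G_{u(d)}/W_{u(d)}\big)^r\Big)^{1/r}.$$
By the collapsing property, $N'\in\mathcal N(\tau'r)$. On a vector $v$ as in (3), every summand is at most one, and the summand of its own type is $\gtrsim1$. So $N'(v)\approx1$, as required. ∎

**Lemma 2.** *If $\sigma,\tau$ are positive and $z(\sigma)\triangleleft\tau$, then $\sigma\preceq\tau$.*

*Proof.* We remove the entries of $z(\sigma)$ from last to first, using Lemma 1. At a valley $a_s$, let $\tau''$ be the longest suffix of the current schedule whose entries exceed $a_s$. At a peak $b_s$, let it be the longest suffix whose entries are below $b_s$. The remaining prefix is nonempty. It ends in an entry that is at most $a_s$ in the first case, and at least $b_s$ in the second.

Each application appends an entry $r$, and the next application always removes it. After the valley $a_s$ we have $r<a_s\le b_s$. After the peak $b_s$ we may choose $r\in(a_{s-1},b_s)$. All the prefixes found are therefore prefixes of the original $\tau$. Their lengths $j_S\ge i_S\ge\dots\ge j_1\ge i_1$ satisfy Definition 1. ∎

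We also need a version in which $N$ is accurate on only half of the sets. When $m=g^J$, with $g\ge2$ a power of two, a **grid type** is a type whose entries are powers of $g$.

**Lemma 3.** *Let $\sigma,\tau$ be positive and $T=T_{z(\sigma)}$. Suppose that, along a sequence $m=g^J$ with $J\to\infty$, there are $N\in\mathcal N(\tau)$ such that $N(A)\approx T(A)$ for at least half of the sets of each grid type. Then $\sigma\preceq\tau0$.*

*Proof.* Let $D=m^{o(1)}$ be the factor implicit in $\approx$, and note that $g=m^{o(1)}$. Let $A$ be a uniform set of an arbitrary type $d$.

The union of $t$ independent copies of $A$ is contained in a regular set $B$ whose type is $(\min(td_l,m))_l$, rounded up to the grid. Choose $B$ uniformly among such supersets. Its law is invariant under automorphisms, hence uniform, and $T(B)\le(tg)^KT(A)$. So with probability at least $1/2$, all $t$ copies have $N\le D(tg)^KT(A)$. It follows that, for every integer $t\ge1$,
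$$\Pr\big[N(A)>D(tg)^KT(A)\big]\le1/t.$$
For fixed $r<1/K$, this gives $\mathbb E\,N(A)^r\lesssim T(A)^r$.

Conversely, $A$ contains a uniformly distributed set whose type is $d$ rounded down to the grid. Hence $N(A)\gtrsim T(A)$ with probability at least $1/2$.

The function $y\mapsto(\mathbb E_\gamma N(\gamma y)^r)^{1/r}$, with $\gamma$ a uniform automorphism, thus shows that $z(\sigma)\triangleleft\tau r$. Lemma 2 gives $\sigma\preceq\tau r$. When $r$ is below all entries of $\sigma$, it cannot match a peak, so $\sigma\preceq\tau0$. ∎

## B Proof of Theorem 1

We need two more lemmas for the upper bound.

**Lemma 4.** *If $b\ge c\ge a\ge0$, then a unit with parameter $c$ is a limit of $(b,a)$-stacks, uniformly on bounded sets.*

*Proof.* Assume $b>c>a$, as the other cases are trivial. Let $X,X_1,X_2,\dots$ be independent positive stable variables, with $\mathbb Ee^{-\lambda X}=\exp(-\lambda^{c/b})$. Comparing Laplace transforms shows that $\sum_ie^{bx_i}X_i$ has the law of $(\sum_ie^{cx_i})^{b/c}X$.

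Consider a unit with parameter $b$ and random offsets $\frac1b\log X_i$. Up to an additive constant, its output has the law of $\mathrm{MEX}_c(x)+\frac1b\log X$. Both $\mathbb EX^{a/b}$ and $\mathbb E|\log X|$ are finite, since $a<c$.

Feed many independent copies of this unit into a unit with parameter $a$. By the law of large numbers, at each $x$ the output converges almost surely to $\mathrm{MEX}_c(x)$ plus a constant independent of $x$. An offset removes the constant. A finite net and the Lipschitz property make the convergence uniform on bounded sets. ∎

**Lemma 5.** *For a fixed schedule $\tau$, every $\tau$-stack is within $\epsilon$, on $[-R,R]^n$, of a $\tau$-stack with $(nR/\epsilon)^{O(1)}$ units.*

*Proof.* Let $\rho$ be the least positive parameter. Suppose the output unit has parameter $p>0$, and write it as $N^p=\sum_uN_u^p$. Discard inputs on which $N$ does not depend, and put
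$$\mu_u=\frac1n\sum_i\big(N_u(\{i\})/N(\{i\})\big)^p.$$
These numbers sum to one. By (1) and the bound $y_iN(\{i\})\le N(y)$,
$$N_u(y)^p\le n^{p/\rho}\max_i\big(y_iN_u(\{i\})\big)^p\le n^{1+p/\rho}\mu_uN(y)^p.$$
So for $u$ drawn from $\mu$, the ratio $N_u(y)^p/(\mu_uN(y)^p)$ has mean one and is polynomially bounded.

If instead the output unit is a mean, draw a child $F_u$ uniformly. Then $F_u(x)-F_u(0)\in[-R,R]$ is an unbiased estimate of $F(x)-F(0)$.

In either case, apply Hoeffding's inequality on an $\epsilon/(3L)$-net of the cube. The net has logarithmic size $O(n\log(2LR/\epsilon))$, so polynomially many sampled children give error at most $\epsilon/L$ on the whole cube. Apply the same procedure recursively to each sampled child. The errors add over the $L$ layers. ∎

*Proof of Theorem 1, part 1.* Surround run $s$ of $\sigma$ with identity layers having parameters $b=\tau_{i_s}$ and $a=\tau_{j_s}$. The resulting sequence is non-increasing. Lemma 4 replaces its initial segment $(b,c,c')$ by $(b,b,c',c')$, which collapses to $(b,c')$. Repeating this leaves $(b,a)$, or a single layer if $i_s=j_s$.

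Since $j_s<i_{s+1}$, different runs use different layers of $\tau$. Fill the unused layers with identities. Intermediate values are bounded on the cube, so the total error can be made at most $\epsilon/2$. Lemma 5 then reduces the size. ∎

*Proof of Theorem 1, part 2.* We may assume that $\sigma$ is positive. If it ends in $0$, replace that entry by a positive number below all positive entries of $\sigma$ and $\tau$. The new schedule $\sigma'$ satisfies $\sigma'\preceq\sigma$ and $\sigma'\not\preceq\tau$. By part 1, a $\sigma$-stack approximates the hard function for $\sigma'$.

The hard function is $\log T$, where $T=T_{z(\sigma)}$. It is a $\sigma$-stack, as one sees by merging equal levels and inserting identities. Let $\rho>0$ be a lower bound on all positive parameters. For a regular set $A$, define
$$v_A=\big(1_A\vee m^{-K-1}\mathbf 1\big)/T(A).$$
The entries of $\log v_A$ have magnitude $O(\log m)$, and $1\le T(v_A)\le2^{1/\rho}$.

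Suppose $N(v_A)\approx1$ holds both for $A$ and for the full set. Then $N(m^{-K-1}\mathbf 1)\approx1/m$, while $T(A)\ge1$. So (1) gives
$$N(A)\approx T(A).\tag{5}$$

Suppose first that $\tau$ is positive. If errors $o(\log m)$ were attainable on all the points $\log v_A$ along some sequence of $m$, then (5) would give $z(\sigma)\triangleleft\tau$. This contradicts Lemma 2.

Now let $\tau=\tau^\circ0$ and $m=g^J$. Draw a uniform grid type and then a uniform set $A$ of that type, and put $v=v_A$. Let $\eta=\frac12(J+1)^{-k}$. We claim that for some $J$ and all large $g$, every $N\in\mathcal N(\tau^\circ)$ and every $\theta>0$ satisfy
$$\Pr\big[N(v)\notin[\theta/g,\theta g]\big]\ge\eta.$$
Otherwise, along a sequence with $J\to\infty$, we would have $N(v_A)/\theta\approx1$ for at least half of the sets of each grid type. This includes the full set, which is alone in its type. Then (5) and Lemma 3 would give $\sigma\preceq\tau$.

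Fix this $J$. Let $N$ be the exponential of a $\tau^\circ$-stack, and let $v'$ be an independent copy of $v$. By the claim and symmetry, $N(v')>gN(v)$ with probability at least $\eta/2$. On this event, (1) gives $N(gv\vee v')\le2^{1/\rho}N(v\vee v')$. In all cases, $N(gv\vee v')\le gN(v\vee v')$. Hence
$$\mathbb E\log\frac{N(gv\vee v')}{N(v\vee v')}\le(1-\eta/2)\log g+O(1).$$
This inequality is linear in $\log N$, so it is preserved by the final averaging layer. For $T$, the left side is at least $\log g-O(1)$. Every $\tau$-stack therefore errs by at least $\frac\eta4\log g-O(1)=\Omega(\log m)$ at one of the points involved.

For general $n$, take the largest permitted $m$ with $m^k\le n$, and ignore the remaining inputs. ∎

## C Proof of Theorem 2

Let $\sigma=(c_1,\dots,c_{L+1})$, $k=2L+2$ and $T=T_{z(\sigma)}$. Take an integer $J$ and a power of two $g$, and set $h=g^J$, $m=h^2$ and $n=m^k$. Call a type *small* if its entries lie in $\{1,g,\dots,h\}$. A *threshold* is a number $g^j$ with $j$ an integer and $-1\le j\le\lceil KJ\rceil+1$.

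**The task.** An example is specified by a set $A\subseteq[m]^k$ and a threshold $\theta$. Pixels in $A$ are *lit* and equal $0$. The other leaf pixels are *dark* and equal $-\log(m^Kg^3)$. One further pixel equals $\log\theta$.

The label is $+$ if $T(A)\ge g\theta$, and $-$ if $T(A)\le\theta/g$. Regard the empty set as one additional small type. Draw uniformly a pair consisting of a small type and a threshold for which the label is defined. Then draw $A$ uniformly of that type.

The network $F_+=\log T(e^x)$, $F_-=\log\theta$ has margin at least $\log g-O(1)$. It uses only the linear similarity with template $1$. We will show that for some $J$ and $\eta>0$, and all large $g$, every network of depth $L$ has margin at most $1/g$ with probability at least $\eta$. The theorem then holds with $\delta=1/(4Jk)$.

Assume this is false. Then there is a sequence of networks with $J\to\infty$, along which $g$ grows, and the probability of margin at most $1/g$ decays, as fast as we wish in terms of $J$. There are finitely many examples for each network. So by Lemma 4 we may assume that the networks have schedule $\tau=(Q,\rho,\dots,Q,\rho)$, with $L$ pairs. This schedule has at most $L$ runs. Note that $g=h^{o(1)}$.

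**Step 1: removing the similarity layer.** Let $z$ be the vector of exponentials of $\rho$ times the features. Write $e^{\rho F_\pm}=\Phi_\pm(z)$. By (1), the functions $\Phi_\pm$ are monotone and subadditive.

Let $\mathrm{on}_A$ contain the entries of $z$ that belong to pixels of $A$, evaluated with those pixels lit, and zeros elsewhere. Define $\mathrm{off}_A$ in the same way with those pixels dark. Let $z_\theta$ be the vector of the example $(\emptyset,\theta)$. The vector of $(A,\theta)$ is then $z_\theta-\mathrm{off}_A+\mathrm{on}_A$.

Each pixel lies in $A$ with probability at most $1/h$. By (2) and Markov's inequality, for each small type both bounds
$$\Phi_\pm(\mathrm{off}_A)\le h^{-\rho/(2Q)}\,\Phi_\pm(\mathrm{off}_{[m]^k})$$
hold with probability at least $1-2h^{-1/2}$. Call $A$ *good* if they hold and all labeled examples $(A,\theta)$ have margin above $1/g$. We may assume that in each small type, at most a fraction $\beta=\frac1{10}(J+1)^{-k}$ of the sets are not good. In particular, the empty set is good.

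For good $A$, adding $\mathrm{off}_A$ back changes $\Phi_\pm$ by a factor $1+o(1/g)$. So with $\epsilon=\rho/(2g)$, an example $(A,\theta)$ with label $\pm$ satisfies
$$\Phi_\pm(z_\theta+\mathrm{on}_A)\ge(1+\epsilon)\,\Phi_\mp(z_\theta+\mathrm{on}_A).$$

Put $P_\pm=\Phi_\pm(\mathrm{on}_A)$ and $\kappa(\theta)=\Phi_-(z_\theta)>0$. The empty set always has label $-$, so $\Phi_+(z_\theta)\le\kappa(\theta)$. Monotonicity and subadditivity now give
$$P_++\kappa(\theta)\ge(1+\epsilon)\max(P_-,\kappa(\theta))\quad\text{if the label is }+,$$
$$P_-+\kappa(\theta)\ge(1+\epsilon)P_+\quad\text{if the label is }-.$$

The first inequality gives $P_+\ge\epsilon\kappa(\theta)$ for label $+$. For nonempty $A$ the threshold $1/g$ has label $+$, so it also gives $P_-\le P_++\kappa(1/g)$. Substituting this in the second gives $\epsilon P_+\le\kappa(\theta)+\kappa(1/g)$ for label $-$.

Define $N(y)=\Phi_+(\sum_iy_i^\rho\,\mathrm{on}_{\{i\}})^{1/\rho}$, which belongs to $\mathcal N(\tau)$. For real $\theta\ge1/g$, let $\nu(\theta)$ be the maximum of $\kappa^{1/\rho}$ over thresholds at most $\theta$. The function $\nu$ is non-decreasing, and every good nonempty $A$ satisfies
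$$\nu(T(A)/g)\lesssim N(A)\lesssim\nu(g^2T(A)).\tag{6}$$

**Step 2: $\nu$ grows at most polynomially on an interval.** Sets of type $(1,\dots,1,h)$ have $T=h^{1/c_{L+1}}$. By (6), the good ones satisfy $N(A)\le\Lambda$ for some $\Lambda\approx\nu(g^2h^{1/c_{L+1}})$. They therefore avoid the set $E=\{i:N(\{i\})>\Lambda\}$.

Let $w=|E|/n$. A uniform set of this type takes one uniform leaf from each of $h$ distinct random blocks. By Maclaurin's inequality, it avoids $E$ with probability at most $(1-w)^h$. So $(1-w)^h\ge0.9$, and hence $wh<0.11$.

A uniform set of type $(h,1,\dots,1)$ meets $E$ with probability at most $wh$. Thus some good set of this type avoids $E$. For this set, $T=h^{1/c_1}$, and (1) gives $N\le h^{1/\rho}\Lambda$. By (6), the non-decreasing functions
$$\varphi_J(t)=\log_h\frac{\nu(h^t)}{\nu(g^2h^{1/c_{L+1}})}$$
eventually lie in $[0,1/\rho+1]$ on each compact subinterval of $I=(1/c_{L+1},1/c_1)$.

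By Helly's selection theorem, a subsequence converges pointwise on $I$ to a non-decreasing function $\varphi$. Choose a point $t_0\in I$ where $\varphi$ has a finite derivative $\lambda\ge0$.

**Step 3: restricting to a smaller tree.** Fix a small $\chi>0$, and set $m'=g^{\lfloor\chi J\rfloor}$ and $d_0=g^{\lfloor c_1t_0J\rfloor}$. Since $c_1t_0<1$, we have $d_0m'\le h$.

Let $\iota$ embed the tree $[m']^k$ in $[m]^k$, replacing each leaf by $d_0$ sibling leaves. A set $A'$ of grid type $(d_1,\dots,d_k)$ is mapped to a set of small type $(d_0d_1,d_2,\dots,d_k)$, and
$$T(\iota A')=h^{t_0+o(1)}\,T(A').$$

For a uniform automorphism $\gamma$, the set $\gamma\iota A'$ is uniform within its type. For each grid type of the smaller tree, the probability that more than half of its sets have an image that is not good is at most $2\beta$. By a union bound, some $\gamma$ gives good images to at least half of the sets of every grid type. Fix it, and put $N'=N\circ\gamma\circ\iota\in\mathcal N(\tau)$.

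We now use differentiability at $t_0$, convergence on a finite grid of mesh $\chi^2$, and monotonicity. Together they give, for large $J$,
$$|\varphi_J(t)-\varphi(t_0)-\lambda(t-t_0)|\le\omega(\chi)\,\chi\qquad\text{whenever }|t-t_0|\le2K\chi,$$
where $\omega(\chi)\to0$ as $\chi\to0$.

We have $\log_hT(A')\in[0,K\chi]$. So after multiplying $N'$ by a constant, (6) shows that $N'(A')$ is within a factor $(m')^{\omega(\chi)+o(1)}$ of $T(A')^\lambda$ whenever the image of $A'$ is good. Let $\chi\to0$ slowly enough, with $\chi J\to\infty$. Then, on the scale of $m'$,
$$N'(A')\approx T(A')^\lambda\quad\text{for at least half of the sets of each grid type.}$$

If $\lambda=0$, then $N'\approx1$ on half of the singletons and on the full set. This contradicts (2).

If $\lambda>0$, then $T^\lambda$ agrees with $T_{z(\sigma/\lambda)}$ on regular sets. Lemma 3 gives $\sigma/\lambda\preceq\tau0$. This is also impossible, because $\sigma/\lambda$ has $L+1$ runs and $\tau0$ has at most $L$. ∎

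## D Proof of Theorem 4

*Part 1.* Suppose $\sigma\preceq(2,\tau)$. Theorem 1 gives $N\in\mathcal N(2,\tau)$ within a factor $e^{\pm\epsilon}$ of $T_\sigma$ on $[e^{-R},1]^n$. Take $R$ large. Homogeneity and the triangle inequality then extend this to all non-negative vectors, with factor $e^{\pm2\epsilon}$.

Unfold $N$ into a tree, and push its weights down to the inputs. Then $N(|x|)$ is a discrete $\tau$-norm of Euclidean norms $(\sum_iw_i^2x_i^2)^{1/2}$. Each Euclidean norm is a fixed multiple of the $L_{\tau_1}$ norm of $\sum_iw_ix_iX_i$, where the $X_i$ are independent standard Gaussians. This norm merges with the innermost level of $\tau$, which gives the required linear embedding.

Conversely, suppose that embeddings with distortion $m^{o(1)}$ exist along a sequence of $m$. The space $\ell_{z(\sigma)}^m$ is a coordinate subspace of $\ell_\sigma^{m^2}$, so it also has such embeddings along a sequence of powers of two. After a small perturbation, the images $f_i$ of its basis vectors are step functions on a common product grid. Thus
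$$N(y)=\Big\|\big(\textstyle\sum_iy_i^2f_i^2\big)^{1/2}\Big\|_{L_\tau}$$
belongs to $\mathcal N(2,\tau)$.

Apply Khintchine's inequality pointwise, followed by (1) and (2). Up to constants depending only on $\tau$, this places $N(y)$ between the minimum and the maximum of $\|\sum_i\pm y_if_i\|_{L_\tau}$ over signs. (This is Maurey's square function estimate; see [21, Section 1.d].) After rescaling, we obtain $z(\sigma)\triangleleft(2,\tau)$. Lemma 2 gives $\sigma\preceq(2,\tau)$.

*Part 2.* We use three classical facts, valid for exponents in $(1,\infty)$ ([14, Section 2], [19]):

- Merging equal neighboring exponents gives an isometric space.
- $L_p(L_2)$ is isomorphic to $L_p$, so $L_{(2,\sigma)}$ is isomorphic to $L_\sigma$.
- The dual of a mixed-norm space is the space with conjugate exponents.

The first two facts prove sufficiency.

For necessity, let $\alpha$ and $\alpha'$ be $(2,\sigma)$ and $(2,\tau)$ after merging equal neighbors. An isomorphism gives $\alpha\preceq\alpha'\preceq\alpha$, by part 1. The two sequences therefore have the same number of runs. This forces the indices $i_s,j_s$ of Definition 1 to lie in run $s$, and comparing in both directions gives $z(\alpha)=z(\alpha')$.

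Hence $\alpha$ and $\alpha'$ have the same ordered list of rises, where a rise is a pair of neighbors $(p,q)$ with $p<q$. Conjugation fixes $2$ and reverses order. So the same argument, applied to the duals, shows that they have the same ordered list of falls. In particular, they have the same length.

Both sequences start at $2$. Suppose they agree up to an entry $p$. If both next rise, or both next fall, the common lists show that their next entries agree. If one rises and the other falls, then the next fall of the second starts at $p$, while the next fall of the first, if any, starts above $p$. This contradicts the equality of the lists. By induction, $\alpha=\alpha'$. ∎
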